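\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Lp}{\mathcal L_p}
\newcommand{\En}{\mathcal E}
\newcommand{\Nn}{\mathcal N}
\newcommand{\Sa}{\mathcal S_\alpha}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Spectral-Gap Barrier for Weighted Laplacian Flow:\\
Bimodal Targets with Slow Relaxation in Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
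On a bounded smooth domain, weighted Laplacian flow (WLF) reduces the relative entropy at unit exponential rate, however small the spectral gap $\lambda$ of the target. We show that this independence of the gap does not extend to the relative Fisher information, or to any H\"older or $W^{1,r}$ seminorm, $r>1$, of the log-density ratio. Our first example is a mixture of two von Mises densities of large concentration $\beta$ on the two-torus, started from the same mixture with wrong positive weights. The Fisher information rises from $O(\lambda)$ to at least $e^{c/\lambda}$, and its relaxation time is $1/\lambda$ up to logarithmic factors. The limiting transport map has a Lipschitz constant that is doubly exponential in $\beta$, although a triangular flow with identical entropy decay is only singly exponential. The growth does not depend on symmetry. In every bounded smooth planar domain it occurs for two separated modes over a background of small mass, for an open dense set of initial data. Under an explicit further condition on the data, it forces a relaxation time of at least $c/\lambda$. An upper bound for general smooth targets shows that, for initial data of bounded oscillation, the power of $\lambda$ is optimal.
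\end{abstract}

\section{Introduction}
\label{sec:introduction}

The difficulty of sampling a multimodal density $p$ is commonly measured by the spectral gap $\lambda$ of the operator
\[
    \Lp u=\frac1p\nabla\cdot(p\nabla u).
\]
Overdamped Langevin dynamics needs a time of order $1/\lambda$ to correct the weights of the modes, and this time is exponential in the height of the barrier between them \cite{begk}. Within each mode, equilibration is fast. Accordingly, the relative Fisher information
\[
    I(q\,\|\,p)=\int q\,\Big|\nabla\log\frac qp\Big|^2dx
\]
becomes small along Langevin dynamics in a time that does not involve $\lambda$ \cite{bcesz}.

Weighted Laplacian flow, introduced by Gan, Wang and Shi \cite{gws}, corrects the weights by deterministic transport. With $\omega=\log(p/q_t)$ and $\bar\omega=\int p\,\omega$, particles move with the velocity $\nabla\phi$, where
\[
    -\Lp\phi=\omega-\bar\omega .
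\]
For Lipschitz data on a bounded smooth domain, it is proved in \cite{gws} that the flow is globally well posed and that
\begin{equation}
\label{eq:known}
    \osc\omega(t)=e^{-t}\osc\omega_0,
    \qquad
    \KL(q_t\,\|\,p)\le e^{-t}\KL(q_0\,\|\,p).
\end{equation}
The gap appears in neither estimate. The solution is also shown to remain Lipschitz on finite time intervals, with constants whose dependence on $p$ is not specified.

We ask whether \eqref{eq:known} can be strengthened to a gap-free estimate that involves derivatives. This matters for the method itself. The algorithms of \cite{gws} represent $\omega$ on a grid or by a network, and their noisy particle update evaluates $\nabla\omega$.

The answer is negative. To move a fixed amount of mass across a barrier in unit time, WLF uses velocities of order $1/\lambda$ in the region of low density. To leading order, the velocity there is a multiple of the gradient of the equilibrium potential between the modes. This potential can have saddle points, and in the planar domains considered below it must have one on the boundary. Near a saddle, neighboring level curves of $\omega$ are pressed together by a factor $e^{-c/\lambda}$. The decay $e^{-t}$ then needs a time of order $1/\lambda$ to compensate.

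Two kinds of obstruction to transport-based sampling are already known. First, maps from a unimodal law onto well-separated modes must have large derivatives \cite{salmona,grenioux,tam}. Bounds of this kind hold for every transport map, and in our periodic example no such bound can exceed $e^{O(\beta)}$, where $\beta$ is proportional to the barrier height. The bound we prove for WLF is $\exp(ce^{2\beta}/\beta)$. Second, velocities along annealing paths can be very large, as observed by M\'at\'e and Fleuret \cite{mate} and analyzed in a one-dimensional example by Chemseddine et al.\ \cite{chemseddine}. Large velocity alone does not produce our effect, which is absent on an interval. Cai et al.\ \cite{cgms} recently studied a model that adds diffusion to the equation for $\omega$. There the Fisher information is part of the entropy dissipation, so its time integral is bounded by the initial entropy. Our results show that no gap-free bound of this type holds without the diffusion.

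The proofs borrow three ideas. Gradient growth at a hyperbolic point is a standard mechanism for the two-dimensional Euler equation \cite{denisov,ks,zlatos}. Equilibrium potentials and capacities are the basic tools of metastability \cite{begk}. Our proof that the saddle is nondegenerate is a nodal-domain argument of the type used in \cite{cheng,alessandrini}.

We obtain the following results.
\begin{itemize}
\item For the bimodal benchmark of \cite{gws}, with large concentration $\beta$ and wrong positive initial weights, the Fisher information exceeds $e^{c\beta/\lambda}$ throughout $1\le t\le c\beta/\lambda$, where $\lambda\asymp\beta^2e^{-2\beta}$. Corresponding bounds hold for all H\"older seminorms and all $W^{1,r}$ seminorms with $r>1$. If the flow starts from a single component, the same size is reached at $t=1/\beta$.

\item In any bounded smooth planar domain, we prove growth of size $e^{c/\lambda}$ for two separated modes over a background of small mass. The shapes, positions and weights of the modes need no symmetry, and the initial datum ranges over an open dense set.

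\item For every smooth positive target, the Lipschitz seminorm of $\omega$ decays like $e^{-t}$ after a delay. For fixed $\osc\omega_0$, the delay is at most linear in $1/\lambda$ and polynomial in the derivative bounds of $\log p$. For the benchmark with positive initial weights, this matches the lower bound up to a factor $\log^2(1/\lambda)$.

\item On the torus, a triangular flow realizes the same relaxation law as WLF, and on the benchmark its Fisher relaxation time is $O(\log(1/\lambda))$. The loss is therefore due to the choice of a gradient velocity.
\end{itemize}

Section~\ref{sec:formulation} fixes the setting, and Section~\ref{sec:lower} states the lower bounds. The upper bound is proved in Section~\ref{sec:upper}, and Section~\ref{sec:comparison} compares WLF with other dynamics. Section~\ref{sec:proof} proves the lower bounds. Section~\ref{sec:conclusion} lists what remains open.

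\section{Formulation and Notation}
\label{sec:formulation}

Let $\Omega$ be a bounded connected smooth domain in $\mathbb R^d$, or the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Since WLF does not depend on the normalization of the target, we take $p\in C^\infty(\bar\Omega)$ to be a positive probability density. Set
\[
    \En(u,v)=\int_\Omega p\,\nabla u\cdot\nabla v,
    \qquad
    \lambda=\inf_{u\text{ nonconstant}}\frac{\En(u,u)}{\Var_p(u)} .
\]
A bar denotes the mean with respect to $p$, and $\langle\cdot\rangle$ denotes the Lebesgue average. Let $\omega_0$ be Lipschitz and nonconstant, and put
\[
    \kappa=\osc\omega_0,\qquad q_0\propto pe^{-\omega_0}.
\]
The WLF system is
\begin{equation}
\label{eq:system}
\left\{
\begin{aligned}
&-\Lp\phi=\omega-\bar\omega,\qquad \partial_n\phi=0\ \text{on }\partial\Omega,\\
&\tfrac{d}{dt}X_t=\nabla\phi(t,X_t),\qquad X_0=\mathrm{id},\\
&\tfrac{d}{dt}\,\omega(t,X_t)=-\bigl(\omega(t,X_t)-\bar\omega(t)\bigr),\qquad\omega(0)=\omega_0 .
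\end{aligned}
\right.
\end{equation}
By \cite[Theorem 3.1]{gws}, it has a unique global solution with $\omega$ Lipschitz on bounded time intervals, and $\phi$ is continuous in time with values in $C^{2,1/2}(\bar\Omega)$. The same proof applies on the torus, where boundary conditions are omitted; see \cite[Remark 2.1]{gws}. For $q_t=(X_t)_\#q_0$, the function $\omega(t)$ equals $\log(p/q_t)$ up to a constant, and $q_t\ge e^{-\kappa}p$.

To treat the H\"older and Sobolev scales together, define for $\alpha\in(0,1]$
\[
    \Sa(u)=\min\Bigl\{[u]_{C^{0,\alpha}},\ \|\nabla u\|_{L^{r}(p)}\Bigr\},
    \qquad r=\frac1{1-\alpha}\in(1,\infty].
\]
Then
\begin{equation}
\label{eq:fisher}
    e^{-\kappa}\mathcal S_{1/2}(\omega(t))^2
    \le I(q_t\,\|\,p)\le\|\nabla\omega(t)\|_\infty^2 .
\end{equation}
The \emph{Fisher relaxation time} is
\[
    T_I=\inf\{T\ge0:\ I(q_t\,\|\,p)\le1\text{ for all }t\ge T\}.
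\]

A change of time removes the damping from \eqref{eq:system}. Let
\[
    \tau=1-e^{-t}\in[0,1),\qquad Y_\tau=X_t,\qquad
    \theta(\tau)=\omega_0\circ Y_\tau^{-1},\qquad \psi(\tau)=e^t\phi(t).
\]
The last equation of \eqref{eq:system} gives $\omega-\bar\omega=e^{-t}(\theta-\bar\theta)$. Hence $\Sa(\omega(t))=e^{-t}\Sa(\theta(\tau))$, the map $Y_\tau$ is the flow of $\nabla\psi$, and
\begin{equation}
\label{eq:rescaled}
    \partial_\tau\theta+\nabla\psi\cdot\nabla\theta=0,
    \qquad -\Lp\psi=\theta-\bar\theta,
    \qquad \|\theta-\bar\theta\|_\infty\le\kappa .
\end{equation}
Liouville's formula gives $\partial_\tau\log\bigl(p(Y_\tau)\det DY_\tau\bigr)=\bar\theta-\omega_0$, so
\begin{equation}
\label{eq:jacobian}
    p(Y_\tau)\det DY_\tau=\pi_\tau:=\frac{pe^{-\tau\omega_0}}{\int pe^{-\tau\omega_0}},
    \qquad e^{-\kappa\tau}p\le\pi_\tau\le e^{\kappa\tau}p .
\end{equation}
In particular,
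\begin{equation}
\label{eq:mean}
    \bar\theta(\tau)=\int\pi_\tau\omega_0,
    \qquad \bar\theta'(\tau)=-\Var_{\pi_\tau}(\omega_0)\in[-\kappa^2,0].
\end{equation}

Finally, let $\Nn f$ be the solution of $\Delta u=f-\langle f\rangle$, $\partial_nu=0$, $\langle u\rangle=0$. If $f$ is Lipschitz and $\|f\|_\infty\le\kappa$, then with $C=C(\Omega)$,
\begin{gather}
    \|\Nn f\|_{C^{2,1/2}}\le C\|f\|_{C^{0,1/2}},\qquad
    \|\Nn f\|_{C^{1,1/2}}\le C\|f\|_\infty,
    \label{eq:schauder}\\
    \|D^2\Nn f\|_\infty\le C\kappa\log\bigl(e+\|\nabla f\|_\infty/\kappa\bigr),
    \label{eq:loghess}\\
    |\nabla\Nn f(x)-\nabla\Nn f(x')|\le C\kappa|x-x'|\log\bigl(e+|x-x'|^{-1}\bigr).
    \label{eq:loglip}
\end{gather}
The first line consists of the Schauder and $W^{2,r}$ estimates for the Neumann Laplacian. The other two are standard consequences of these and the BMO bound for $D^2\Nn f$; see \cite{gt} and \cite[Section 6.2]{gws}. None of these constants depends on $p$.

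\section{Lower Bounds}
\label{sec:lower}

Our first family of targets lives on $\mathbb T^2$. For $\beta\ge1$ and $\mu\in(0,1]$, let
\begin{equation}
\label{eq:benchmark}
    g(x)=\cos x_1-\cos x_2,\qquad
    p\propto e^{-\beta g}+e^{\beta g},\qquad
    q_0\propto(1+\mu)e^{-\beta g}+(1-\mu)e^{\beta g}.
\end{equation}
Up to a translation and an exchange of coordinates, the case $\beta=4$, $\mu=1$ gives the target and initial density of \cite[Section 7.1]{gws}. We take $\omega_0=-\log(1-\mu\tanh\beta g)$. For fixed $\mu<1$, the oscillation $\kappa$ stays between two positive constants. For $\mu=1$ it equals $4\beta$.

\begin{theorem}[The periodic bimodal target]
\label{thm:torus}
Fix $\mu\in(0,1]$. There are $c,C,\beta_0>0$, depending only on $\mu$, such that the following holds for \eqref{eq:benchmark} with $\beta\ge\beta_0$. The gap and the initial Fisher information satisfy
\[
    c\beta^2e^{-2\beta}\le\lambda\le C\beta^2e^{-2\beta},
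    \qquad I(q_0\,\|\,p)\le C\lambda .
\]
Let $t>0$ be arbitrary if $\mu<1$, and let $0<t\le1/\beta$ if $\mu=1$. Then for every $\alpha\in(0,1]$,
\begin{align}
    \log\Sa(\omega(t))&\ge c\,\alpha\kappa(1-e^{-t})\frac\beta\lambda-t-C\beta,
    \label{eq:torus-S}\\
    \log\Lip(X_t)&\ge c\,\kappa(1-e^{-t})\frac\beta\lambda-C\beta .
    \label{eq:torus-X}
\end{align}
\end{theorem}

\begin{remark}
Multiplying $p$ and $q_0$ by a common smooth positive density in $(x_3,\dots,x_d)$ does not change $\omega$ or $\phi$. Thus \eqref{eq:torus-S} and \eqref{eq:torus-X} hold in every dimension $d\ge2$, with $\lambda$ the gap of the two-dimensional factor. The ten-dimensional target of \cite[Section 7.3]{gws} has this product form. The theorem is asymptotic in $\beta$ and makes no numerical claim for $\beta=4$.
\end{remark}

The second family needs no symmetry. Let $\Omega\subset\mathbb R^2$ be any bounded connected smooth domain, and let $K_1,K_2\subset\Omega$ be disjoint closures of smooth Jordan domains. Let $p_0,p_1,p_2\in C^\infty(\bar\Omega)$ be probability densities such that $p_0>0$ on $\bar\Omega$, while for $j=1,2$ the density $p_j$ is positive exactly in the interior of $K_j$. Given $w_1,w_2>0$ with $w_1+w_2=1$, set
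\begin{equation}
\label{eq:planar}
    p_*=w_1p_1+w_2p_2,\qquad p=(1-\delta)p_*+\delta p_0 .
\end{equation}

\begin{theorem}[Two modes in a planar domain]
\label{thm:planar}
Fix a Lipschitz function $\omega_0$ that is nonconstant on some component of $\partial\Omega$ and satisfies
\[
    F_0:=w_1w_2\int_\Omega(p_2-p_1)\,\omega_0>0 .
\]
There are $c,C,\delta_0>0$, depending only on the fixed data, such that for $0<\delta\le\delta_0$ the target \eqref{eq:planar} has $c\delta\le\lambda\le C\delta$, and
\begin{equation}
\label{eq:planar-S}
    \log\Sa(\omega(t))\ge\frac{c\,\alpha(1-e^{-t})}{\lambda}-t-C\log\frac1\lambda
\end{equation}
for all $\alpha\in(0,1]$ and all $t>0$ with $1-e^{-t}\le F_0/(6\kappa^2)$. If in addition
\begin{equation}
\label{eq:alltime}
    6\kappa^2\le F_0
    \qquad\text{or}\qquad
    \max_{K_1}\omega_0<\frac{\int p_*e^{-\omega_0}\omega_0}{\int p_*e^{-\omega_0}},
\end{equation}
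then \eqref{eq:planar-S} holds for all $t>0$, and $T_I\ge c/\lambda$.
\end{theorem}

Since the modes can be relabeled, the hypotheses of the first assertion hold on an open dense set of Lipschitz functions. The first alternative in \eqref{eq:alltime} holds for all small positive multiples of such a function. The second holds, for instance, whenever $\omega_0$ is also constant on each $K_j$, so that the modes have the correct shapes and wrong weights.

Both theorems are proved in Section~\ref{sec:proof} by the same three steps. We first show that $\psi$ is, to leading order, a scalar flux times one fixed profile. An energy estimate then keeps the flux positive along the nonlinear evolution. Finally, an area argument at a saddle of the profile converts positive flux into gradient growth. The rough part of the velocity is controlled only through \eqref{eq:loglip}. This is enough, because a strain of order $1/\lambda$ dominates the logarithm down to distances $e^{-c/\lambda}$.

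\section{Upper Bound and Sharpness}
\label{sec:upper}

\begin{theorem}[Convergence in the Lipschitz seminorm]
\label{thm:upper}
In the setting of Section~\ref{sec:formulation}, let $b\ge1$ satisfy $|\nabla\log p|\le b$ and $|D^2\log p|\le b^2$. There is $C=C(\Omega)$ such that, with
\[
    A_*=(e^{C\kappa}-1)\Bigl(b^2+\frac{b^3}{\lambda}
        +\log\bigl(e+\|\nabla\omega_0\|_\infty/\kappa\bigr)\Bigr),
\]
we have for all $t\ge0$
\[
    \|DX_t\|_\infty,\ \|DX_t^{-1}\|_\infty\le e^{A_*},
    \qquad
    \|\nabla\omega(t)\|_\infty\le e^{A_*-t}\|\nabla\omega_0\|_\infty .
\]
Moreover, $X_t$ converges in $C^1(\bar\Omega)$ to a diffeomorphism $X_\infty$ with $(X_\infty)_\#q_0=p$.
\end{theorem}

\begin{proof}
Fix $\tau$, write $f=\theta-\bar\theta$, and normalize $\psi$ to have $p$-median zero. Put $\chi=\psi+\Nn f$ and $H=\|\psi\|_\infty+\kappa$. Then $\|\chi\|_\infty\le CH$, and $\chi$ differs from $-\Nn(\nabla\log p\cdot\nabla\psi)$ by a constant. Since $\|\nabla\log p\|_{C^{0,1/2}}\le Cb^{3/2}$, estimate \eqref{eq:schauder} gives
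\[
    \|\chi\|_{C^{2,1/2}}
    \le C\bigl(b\|\chi\|_{C^{1,1/2}}+b^{3/2}\|\chi\|_{C^1}+b^{3/2}\kappa\bigr).
\]
We use the interpolation inequality
$\|\chi\|_{C^\sigma}\le C\|\chi\|_\infty^{1-2\sigma/5}\|\chi\|_{C^{2,1/2}}^{2\sigma/5}$.
With $\sigma=1$ and $\sigma=3/2$, followed by Young's inequality, it yields $\|\chi\|_{C^{2,1/2}}\le Cb^{5/2}H$. With $\sigma=1$ and $\sigma=2$, it then yields
\begin{equation}
\label{eq:chi}
    \|\nabla\psi\|_\infty\le CbH,\qquad\|D^2\chi\|_\infty\le Cb^2H .
\end{equation}

Next we bound $H$. Let $s\ge2$ and $u=\psi_+^{s/2}$. Because $u$ vanishes on a set of $p$-measure at least $1/2$, we have $\Var_p(u)\ge\frac12\int pu^2$. Testing $-\Lp\psi=f$ with $\psi_+^{s-1}$ gives
\[
    \frac\lambda s\|\psi_+\|_{L^s(p)}^s
    \le\frac{4(s-1)}{s^2}\En(u,u)
    \le\kappa\|\psi_+\|_{L^s(p)}^{s-1}.
\]
The same holds for $\psi_-$, so $\|\psi\|_{L^s(p)}\le2s\kappa/\lambda$. Suppose that $\|\psi\|_\infty\ge\kappa$. By \eqref{eq:chi}, $|\psi|\ge\frac12\|\psi\|_\infty$ on a set of volume at least $cb^{-d}$. Since $\min p\ge e^{-Cb}$, this set has $p$-measure at least $e^{-Cb}$, with a larger $C$. Choosing $s=2b$, we obtain $\|\psi\|_\infty\le Cb\kappa/\lambda$. In either case,
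\[
    H\le C\kappa(1+b/\lambda).
\]

Let $A(\tau)=\int_0^\tau\|D^2\psi\|_\infty$. The variational equation of the flow gives $\|DY_\tau^{\pm1}\|_\infty\le e^{A(\tau)}$, and hence $\|\nabla\theta\|_\infty\le e^{A(\tau)}\|\nabla\omega_0\|_\infty$. By \eqref{eq:loghess} and \eqref{eq:chi},
\[
    A'\le C\kappa\Bigl(b^2+\frac{b^3}\lambda
        +\log\bigl(e+\|\nabla\omega_0\|_\infty/\kappa\bigr)+A\Bigr).
\]
Gronwall's inequality gives $A\le A_*$ on $[0,1)$, which proves the two estimates. It also shows that $\nabla\psi$ is bounded in $C^1$ on $[0,1)$. Therefore $Y_\tau$ converges in $C^1$ as $\tau\to1$, and the limit is a diffeomorphism by the uniform bound on the inverses. It transports $q_0=\pi_1$ to $p$ by \eqref{eq:jacobian}.
\end{proof}

\begin{corollary}[Sharpness up to logarithms]
\label{cor:sharp}
Consider \eqref{eq:benchmark} with fixed $\mu\in(0,1)$ and $\beta$ large. With constants depending only on $\mu$, both $T_I$ and $\log\Lip(X_\infty)$ lie in the interval
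\[
    \Bigl[\frac c\lambda\log\frac1\lambda,\ \ \frac C\lambda\log^3\frac1\lambda\Bigr].
\]
In particular, $\log\log\Lip(X_\infty)=2\beta+O(\log\beta)$. Moreover, for $1\le t\le c\beta/\lambda$,
\[
    \KL(q_t\,\|\,p)\le Ce^{-t}
    \qquad\text{and}\qquad
    I(q_t\,\|\,p)\ge e^{c\beta/\lambda}.
\]
\end{corollary}

\begin{proof}
We have $\beta\asymp\log(1/\lambda)$ and $\kappa\asymp1$. The lower bounds follow from Theorem~\ref{thm:torus}, inequality \eqref{eq:fisher} and the $C^1$ convergence of $X_t$. The upper bounds follow from \eqref{eq:known} and Theorem~\ref{thm:upper}, with $b=C\beta$ and $\|\nabla\omega_0\|_\infty\le C\beta$.
\end{proof}

\section{Comparison with Other Dynamics}
\label{sec:comparison}

The relaxation law for $\omega$ prescribes only the weighted divergence of the velocity. Among the admissible fields, WLF selects the gradient, which has the least weighted kinetic energy. Another selection can be far more regular. The following construction uses the Knothe--Rosenblatt map \cite{rosenblatt}; triangular flows along tempering paths also appear in \cite{hdp}.

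\begin{proposition}[A triangular flow with the same relaxation law]
\label{prop:knothe}
Let $\Omega=\mathbb T^d$, let $\omega_0$ be smooth, and set $L=1+\|\nabla\log p\|_\infty+\|\nabla\omega_0\|_\infty$. There is a smooth family of diffeomorphisms $\widetilde X_t$, with $\widetilde X_0=\mathrm{id}$, such that $\widetilde q_t=(\widetilde X_t)_\#q_0$ satisfies
\[
    \frac p{\widetilde q_t}\circ\widetilde X_t=\frac p{q_t}\circ X_t,
    \qquad
    \Lip(\widetilde X_t^{\pm1})\le e^{CL},
    \qquad
    I(\widetilde q_t\,\|\,p)\le e^{CL-2t},
\]
where $C=C(d)$. In particular, the oscillation of the log-density ratio and both Kullback--Leibler divergences agree with those of WLF at every time.
\end{proposition}

\begin{proof}
For a smooth positive density $\nu$, let $\mathcal R_\nu:\mathbb T^d\to\mathbb R^d/\mathbb Z^d$ be the diffeomorphism whose $j$th component is the conditional distribution function $\int_0^{x_j}\nu(s\mid x_1,\dots,x_{j-1})\,ds$. Its Jacobian matrix is triangular and has determinant $\nu$. If $|\nabla\log\nu|\le L$, the diagonal entries lie in $[e^{-CL},e^{CL}]$, and the other entries are bounded by $2L$. Hence $\Lip(\mathcal R_\nu^{\pm1})\le e^{CL}$.

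Set $\widetilde X_t=\mathcal R_p^{-1}\circ\mathcal R_{\pi_\tau}$. This map satisfies the Jacobian equation in \eqref{eq:jacobian}, so both sides of the first identity equal $\pi_\tau/q_0$. Therefore $\log(p/\widetilde q_t)$ equals $e^{-t}\omega_0\circ\widetilde X_t^{-1}$ up to a constant, which gives the Fisher bound. Both flows map the pair $(q_0,\pi_\tau)$ to the current density and the target, which gives the last assertion.
\end{proof}

For \eqref{eq:benchmark} we have $L=O(\beta)$. The triangular flow therefore has Fisher relaxation time $O(\beta)$. For $\mu<1$, that of WLF is at least $ce^{2\beta}/\beta$.

\begin{remark}[Langevin dynamics]
Along Langevin dynamics, the ratio $u_t=q_t/p=e^{t\Lp}u_0$ remains above $e^{-\kappa}$. The spectral theorem gives
\[
    I(q_t\,\|\,p)\le e^\kappa\En(u_t,u_t)\le\frac{e^\kappa\Var_p(u_0)}{2t}\le\frac{e^{2\kappa}}{2t}.
\]
Thus the two dynamics have complementary worst cases. Langevin dynamics is gap-free in Fisher information but not in entropy. WLF is gap-free in entropy but not in Fisher information.
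\end{remark}

\begin{remark}[One dimension]
On an interval, \eqref{eq:jacobian} determines $Y_\tau'$ and gives
$\|\omega'(t)\|_\infty\le e^{\kappa+\osc\log p-t}\|\omega_0'\|_\infty$.
The delay is then linear in $\osc\log p$, so the second dimension is essential to our examples.
\end{remark}

\section{Proof of the Lower Bounds}
\label{sec:proof}

Throughout this section $d=2$, and we work with the rescaled system \eqref{eq:rescaled}.

\subsection{Gradient growth at a saddle}

Let $R\subset\bar\Omega$ be a compact set carrying smooth coordinates $y=(y_1,y_2)$ that identify it with a rectangle $[a_-,a_+]\times[0,\ell]$. In these coordinates, the velocity has components $V_i=\nabla\psi\cdot\nabla y_i$.

\begin{lemma}[Area argument]
\label{lem:area}
Let $\tau\in(0,1)$ and $A,\gamma>0$. Assume the following, with \textup{(i)} and \textup{(ii)} holding at all times in $[0,\tau]$.
\begin{enumerate}
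\item[\textup{(i)}] $V_1>0$ on $\{y_1=a_-\}$, $V_1<0$ on $\{y_1=a_+\}$, and $V_2=0$ on $\{y_2=0\}$.
\item[\textup{(ii)}] $V_2\ge(A/\tau)\,y_2$ wherever $y_2\ge\ell e^{-A}$.
\item[\textup{(iii)}] There are $a<a'$ in $[a_-,a_+]$ such that $|\omega_0(a,s)-\omega_0(a',s')|\ge\gamma$ for all $s,s'\in[0,\ell]$.
\end{enumerate}
Let $M\ge2$ be an upper bound for $\gamma^{-1}$, $\ell^{-1}$, $a_+-a_-$, $e^\kappa$, $\max p$, $1/\min p$, and the Lipschitz constants of the chart and its inverse. Then, with an absolute constant $C$,
\[
    \Sa(\theta(\tau))\ge M^{-C}e^{\alpha A}\qquad\text{for all }\alpha\in(0,1].
\]
\end{lemma}

\begin{proof}
Let $E=R\cap Y_\tau\bigl([a,a']\times[0,\ell e^{-A}]\bigr)$. By \eqref{eq:jacobian}, its area in the coordinates $y$ satisfies
\begin{equation}
\label{eq:areaE}
    |E|\le M^C\ell e^{-A}.
\end{equation}
We claim that every horizontal line $\{y_2=s\}$, $0\le s\le\ell$, contains a segment lying in $E$ at whose endpoints the values of $\theta(\tau)$ differ by at least $\gamma$.

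Extend $V$ to the strip $\mathbb R\times[0,\ell]$ by making it independent of $y_1$ on each side of the rectangle. The extension is Lipschitz in $y$. Backward trajectories remain in the strip, because $V_2=0$ on its lower edge and $V_2>0$ on its upper edge. Let $\Xi(\xi)$ be the first coordinate, at time zero, of the trajectory that reaches $(\xi,s)$ at time $\tau$. The function $\Xi$ is continuous, and (i) gives $\Xi(a_-)\le a_-$ and $\Xi(a_+)\ge a_+$. Hence there is an interval $[\xi,\xi']\subset[a_-,a_+]$ with
\[
    \Xi(\xi)=a,\qquad\Xi(\xi')=a',\qquad\Xi([\xi,\xi'])=[a,a'].
\]
The corresponding trajectories start in the rectangle and, by (i), cannot leave through its vertical sides. They are therefore trajectories of $\nabla\psi$. Each starts at height at most $\ell e^{-A}$, since otherwise (ii) would carry it above height $\ell$ by time $\tau$. Thus $[\xi,\xi']\times\{s\}\subset E$, and (iii) proves the claim.

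By Fubini's theorem, one of these segments has length at most $|E|/\ell$. Together with \eqref{eq:areaE}, this gives the bound for the H\"older seminorm. Integrating the claim over $s$ and applying H\"older's inequality gives
\[
    \gamma\ell\le\int_E|\partial_{y_1}\theta|\,dy
    \le|E|^\alpha\,\|\partial_{y_1}\theta\|_{L^{1/(1-\alpha)}(E)},
\]
which proves the Sobolev bound.
\end{proof}

\subsection{Persistence of the flux}

Let $U:\bar\Omega\to[0,1]$ be Lipschitz and nonconstant, and set $\Lambda=\En(U,U)$. For Lipschitz $f$ with $\bar f=0$, let $\psi_f$ solve the Neumann problem $-\Lp\psi_f=f$, and define
\[
    F(f)=\int pfU=\En(\psi_f,U),
    \qquad h_f=\Lambda\psi_f-F(f)\,U .
\]
The function $h_f$ is determined up to a constant, and
\begin{equation}
\label{eq:orth}
    \En(h_f,U)=0,\qquad \En(h_f,h_f)=\Lambda\int pfh_f .
\end{equation}
We call $U$ an \emph{$\varepsilon$-profile} if, for every such $f$, the constant can be chosen so that $\int p|h_f|\le\varepsilon\|f\|_\infty$.

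Along the flow we take $f=\theta-\bar\theta$ and write $F(\tau)$ and $h$. The function $\widetilde h=h+\Lambda\Nn f$ satisfies, wherever $U$ is smooth,
\begin{align}
    \Lambda\nabla\psi&=F\,\nabla U+\nabla\widetilde h-\Lambda\nabla\Nn f,
    \label{eq:split}\\
    \Lp\widetilde h&=-F\,\Lp U+\Lambda\bigl(\nabla\log p\cdot\nabla\Nn f-\langle f\rangle\bigr).
    \label{eq:htilde}
\end{align}
By \eqref{eq:schauder}, the right-hand side of \eqref{eq:htilde} has a H\"older bound that involves no derivative of $\theta$.

\begin{lemma}[Positivity of the flux]
\label{lem:flux}
Let $U$ be an $\varepsilon$-profile with $0<\varepsilon\le1$.
\begin{enumerate}
\item[\textup{(a)}] $|F'|\le3\kappa^2$ almost everywhere.
\item[\textup{(b)}] Let $\tau_*<1$ and $k\ge\min\omega_0$. If
\[
    e^{\kappa\tau_*}\Bigl(\int p(1-U)(\omega_0-k)_++\kappa\sqrt\varepsilon\Bigr)
    \le m:=\frac12\bigl(\bar\theta(\tau_*)-k\bigr)\int p(1-U),
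\]
then $F\ge m$ on $[0,\tau_*]$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:orth}, we have $\En(h,h)\le\varepsilon\Lambda\kappa^2$ and $\En(\psi,\psi)\le2\kappa^2/\Lambda$. For Lipschitz functions $\zeta$ and $\Phi$, system \eqref{eq:rescaled} gives, at almost every time,
\begin{equation}
\label{eq:weak}
    \frac d{d\tau}\int p\,\zeta\,\Phi(\theta)
    =\int p\,\Phi(\theta)\bigl(\nabla\zeta\cdot\nabla\psi-\zeta f\bigr).
\end{equation}
It follows that
\[
    F'=\int pf\,\nabla U\cdot\nabla\psi-\int pUf^2-\bar\theta'\int pU .
\]
The first term is at most $\sqrt2\kappa^2$ in absolute value. By \eqref{eq:mean}, the other two have opposite signs and are each at most $\kappa^2$ in absolute value. This proves (a).

For (b), let $J(\tau)=\int p(1-U)(\theta-k)_+$. Since $\bar\theta$ is nonincreasing,
\[
    F=\int p(1-U)(\bar\theta-\theta)\ge2m-J\qquad\text{on }[0,\tau_*].
\]
In particular $F(0)\ge m>0$. As long as $F\ge0$, we have
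$-\nabla U\cdot\nabla\psi\le|\nabla U||\nabla h|/\Lambda$.
Since $(\theta-k)_+\le\kappa$, identity \eqref{eq:weak} then yields $J'\le\kappa^2\sqrt\varepsilon+\kappa J$. Gronwall's inequality and the hypothesis give $J\le m$, and so $F\ge m$. By continuity, this persists on all of $[0,\tau_*]$.
\end{proof}

\subsection{The periodic bimodal target}

In this subsection $p=Z^{-1}\cosh\beta g$ and $\beta$ is large. Laplace's method gives $Z\asymp e^{2\beta}/\beta$, and each of the sets $\{g\ge1\}$ and $\{g\le-1\}$ has $p$-measure $\frac12+o(1)$. We use the explicit profile
\[
    U=\frac2\pi\arctan e^{\beta g}.
\]
Since $\Delta g=-g$,
\begin{equation}
\label{eq:U}
    \nabla U=\frac{\beta\nabla g}{\pi\cosh\beta g},
    \qquad
    \Lp U=-\frac{\beta g}{\pi\cosh\beta g}.
\end{equation}
Because $\int gU\to\int g_+>0$, we obtain
\begin{equation}
\label{eq:capacity}
    \Lambda=\frac\beta{\pi Z}\int gU\asymp\beta^2e^{-2\beta},
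    \qquad
    \int p\,|\Lp U|=\frac\beta{\pi Z}\int|g|\le C\Lambda .
\end{equation}
Let $B_\pm$ be the closed discs of radius $3\beta^{-1/2}$ about the modes $z_+=(0,\pi)$ and $z_-=(\pi,0)$, and let $\Omega'=\mathbb T^2\setminus(B_+\cup B_-)$.

\begin{lemma}[Barriers]
\label{lem:barriers}
For large $\beta$ there are smooth functions $W_1,W_2$ with $\osc W_1\le4$ and $\osc W_2\le C/\beta$ such that
\[
    \Lp W_1\le-1,\qquad\Lp W_2\le-\tfrac12|\Lp U|\qquad\text{in }\Omega'.
\]
\end{lemma}

\begin{proof}
Write $G=|\nabla g|^2=\sin^2x_1+\sin^2x_2$ and $P=\cos x_1\cos x_2$. We first note that $|g|\le G$ wherever $|g|\le1$. Indeed, if $P\ge0$, then $|g|\le1-\min_i|\cos x_i|\le G$. If $P<0$, then $|\cos x_1|+|\cos x_2|=|g|\le1$, so $G\ge1$.

For large $\beta$, every point of $\Omega'$ with $\beta G<8$ lies within $3\beta^{-1/2}$ of $(0,0)$ or $(\pi,\pi)$. At such a point, $g=o(1)$ and $P=1-o(1)$. In particular, $\beta G\ge8$ on $\Omega'\cap\{|g|>1\}$. Treating the cases $|g|\le1$ and $|g|>1$ separately, and using $\cosh u\ge|u|$, we get
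\begin{equation}
\label{eq:gG}
    4|g|\le\beta G,\qquad|g|\le G\cosh(\beta g/2)\qquad\text{in }\Omega'.
\end{equation}

For a smooth function $\Phi$ of one variable,
\[
    \Lp\bigl[\beta^{-1}\Phi(\beta g)\bigr]
    =\beta G\,\frac{(\Phi'\cosh)'(\beta g)}{\cosh\beta g}-g\,\Phi'(\beta g).
\]
Also, $\Delta P=-2P$ and $\nabla g\cdot\nabla P=-g(1+P)$, so $\Lp P\le-2P$. Hence $W_1=P-\beta^{-1}\log\cosh\beta g$ satisfies
\[
    \Lp W_1\le-2P-\beta G+|g| .
\]
In $\Omega'$ this is at most $-1$, both where $\beta G\ge8$ and where $\beta G<8$.

Finally, let $W_2=-\beta^{-1}\Phi(\beta g)$ with $\Phi'(u)=\sinh(u/2)/\cosh u$. The function $\Phi$ is bounded, and \eqref{eq:gG} gives
\[
    \Lp W_2=\frac{-\frac12\beta G\cosh(\beta g/2)+g\sinh(\beta g/2)}{\cosh\beta g}
    \le-\frac{\beta|g|}{4\cosh\beta g}=-\frac\pi4|\Lp U|
\]
in $\Omega'$.
\end{proof}

\begin{lemma}
\label{lem:torus-profile}
For large $\beta$, the additive constants can be chosen so that $\|h_f\|_\infty\le C\|f\|_\infty/\beta$. In particular, $U$ is a $(C/\beta)$-profile. Moreover, $\lambda\asymp\Lambda$.
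\end{lemma}

\begin{proof}
Let $\|f\|_\infty=1$, normalize $\psi_f(z_-)=0$, and put
\[
    \Theta=\osc\psi_f,\qquad a=\psi_f(z_+),\qquad u=\psi_f-aU .
\]
Then $|a|\le\Theta$ and $\En(\psi_f,\psi_f)=\int pf\psi_f\le\Theta$.

On the doubled discs $2B_\pm$ we have $p\ge c\beta$ and $|\nabla\log p|\le C\sqrt\beta$. Rescale these discs to unit size; this preserves the unweighted Dirichlet integral in two dimensions. Poincar\'e's inequality, the interior $H^2$ estimate and Sobolev embedding give
\[
    \osc_{B_\pm}\psi_f\le C\bigl(\sqrt{\Theta/\beta}+1/\beta\bigr)\le C(1+\Theta/\beta).
\]
Since $U\le Ce^{-2\beta}$ on $B_-$ and $1-U\le Ce^{-2\beta}$ on $B_+$, it follows that $|u|\le C(1+\Theta/\beta)$ on both discs.

In $\Omega'$ we have $|\Lp u|\le1+\Theta|\Lp U|$. By Lemma~\ref{lem:barriers}, both functions $\pm u-W_1-2\Theta W_2$ are subsolutions of $\Lp$ there. The maximum principle gives
\[
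    \|u\|_\infty\le C(1+\Theta/\beta).
\]

Next, $F(f)=\En(\psi_f,U)=a\Lambda-\int pu\,\Lp U$. By \eqref{eq:capacity},
\[
    |F(f)-a\Lambda|\le C\Lambda\|u\|_\infty .
\]
As $|F(f)|\le1$, we obtain $\Theta\le|a|+2\|u\|_\infty\le\Lambda^{-1}+C(1+\Theta/\beta)$. For large $\beta$, this implies $\Theta\le2/\Lambda$ and $\Lambda\|u\|_\infty\le C/\beta$. The first assertion follows from
$h_f=\Lambda u+(a\Lambda-F(f))U$.

If $f$ is an eigenfunction for $\lambda$ with $\|f\|_\infty=1$, then $\Theta=\lambda^{-1}\osc f\ge\lambda^{-1}$. Hence $\lambda\ge\Lambda/2$. Conversely, $\lambda\le\Lambda/\Var_p(U)$ and $\Var_p(U)\to1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
The estimate for $\lambda$ follows from Lemma~\ref{lem:torus-profile} and \eqref{eq:capacity}. The inequality $\cosh^{-2}u\le2(1-\mu\tanh u)$ and \eqref{eq:U} give
\[
    |\nabla\omega_0|\le C\beta,\qquad q_0|\nabla\omega_0|^2\le2\pi^2p|\nabla U|^2 .
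\]
Thus $I(q_0\,\|\,p)\le C\lambda$.

Fix $t$ as in the theorem and let $\tau=1-e^{-t}$. In both cases, $\kappa\ge c$ and $\kappa\tau\le C$.

\emph{The flux.} Apply Lemma~\ref{lem:flux}(b) with $\tau_*=\tau$ and $k=\min\omega_0$. We have $1-U=o(1)$ on $\{g\ge1\}$ and $\omega_0-k=o(1)$ on $\{g\le-1\}$. The left-hand side of the hypothesis is therefore $o(\kappa)$. On the other side, $\int p(1-U)=1/2$ by symmetry, and $\omega_0-k\ge\kappa/3$ on $\{g\ge1\}$. By \eqref{eq:jacobian} and \eqref{eq:mean},
\[
    \bar\theta(\tau)-k\ge e^{-\kappa\tau}\int p(\omega_0-k)\ge c\kappa .
\]
Hence $F\ge c\kappa$ on $[0,\tau]$ for large $\beta$, uniformly in the admissible $t$.

\emph{The velocity near the origin.} In the variable $\xi=\sqrt\beta x$, on the disc $|\xi|\le4$, the function $\beta g$ and its derivatives are bounded uniformly in $\beta$. Divide \eqref{eq:htilde} by $\beta$. The result is an elliptic equation in $\xi$ with uniformly smooth coefficients, whose right-hand side has $C^{0,1/2}$ norm at most $C\kappa/\beta$. Here we used \eqref{eq:U}, \eqref{eq:schauder}, $|F|\le\kappa$ and the exponential smallness of $\Lambda$. Lemma~\ref{lem:torus-profile} gives $\|\widetilde h\|_\infty\le C\kappa/\beta$. The interior Schauder estimate therefore yields
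\[
    |D_x^2\widetilde h|\le C\kappa\qquad\text{for }|x|\le2\beta^{-1/2}.
\]

The data are even in each coordinate. By uniqueness, so are $\theta$, $\psi$, $\Nn f$ and $\widetilde h$. Thus $\partial_i\psi$, $\partial_i\Nn f$ and $\partial_i\widetilde h$ vanish on $\{x_i=0\}$. Combining \eqref{eq:split}, \eqref{eq:U} and \eqref{eq:loglip}, we find for $|x_1|,|x_2|\le\beta^{-1/2}$ and $x_i\ne0$ that
\begin{equation}
\label{eq:hyperbolic}
    (-1)^i\frac{\partial_i\psi}{x_i}
    \ge\frac{c\beta F-C\kappa}\Lambda-C\kappa\log\frac1{|x_i|}
    \ge\kappa\Bigl(\frac{c_1\beta}\Lambda-C_1\log\frac1{|x_i|}\Bigr).
\end{equation}

\emph{Conclusion.} We apply Lemma~\ref{lem:area} with $y=x$ and
\[
    a_\pm=\pm\beta^{-1/2},\qquad\ell=\tfrac12\beta^{-1/2},\qquad A=c_2\kappa\tau\beta/\Lambda .
\]
Since $\kappa\tau\le C$, we can fix $c_2\in(0,c_1/2]$ so small that $C_1A\le c_1\beta/(4\Lambda)$. For large $\beta$, the right-hand side of \eqref{eq:hyperbolic} is then at least $A/\tau$ whenever $|x_i|\ge\ell e^{-A}$. This proves (i) and (ii).

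For $0\le s\le\ell$, we have $\beta g(0,s)\ge0$ and $\beta g(a_+,s)\le-\frac38+o(1)\le-\frac13$. So (iii) holds with $a=0$, $a'=a_+$ and $\gamma=\log(1+\mu\tanh\frac13)$. We may take $M=e^{C\beta}$, and \eqref{eq:torus-S} follows.

Finally, $\|DY_\tau^{-1}\|_\infty\ge\|\nabla\theta(\tau)\|_\infty/\|\nabla\omega_0\|_\infty\ge e^{A-C\beta}$. An invertible $2\times2$ matrix $Q$ satisfies $\|Q\|=|\det Q|\,\|Q^{-1}\|$, and $\det DY_\tau\ge e^{-C\beta}$ by \eqref{eq:jacobian}. This proves \eqref{eq:torus-X}.
\end{proof}

\subsection{Two modes in a planar domain}

Now let $p$ be given by \eqref{eq:planar}. The set $\Omega'=\Omega\setminus(K_1\cup K_2)$ is a connected smooth domain on which $\Lp=\mathcal L_{p_0}$. Let $U$ be the equilibrium potential,
\[
    \mathcal L_{p_0}U=0\ \text{in }\Omega',\qquad
    U=0\ \text{on }K_1,\qquad U=1\ \text{on }K_2,\qquad
    \partial_nU=0\ \text{on }\partial\Omega .
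\]
It is independent of $\delta$, Lipschitz on $\bar\Omega$ and smooth on $\overline{\Omega'}$. The strong maximum principle and Hopf's lemma give $0<U<1$ on $\Omega'\cup\partial\Omega$. Moreover,
\[
    \Lambda=\delta\int p_0|\nabla U|^2\asymp\delta .
\]

\begin{lemma}
\label{lem:planar-profile}
As $\delta\to0$ we have $\lambda\asymp\delta$. With the normalization $\langle h_f\rangle=0$,
\[
    \sup_{\|f\|_\infty\le1}\|h_f\|_{L^2(\Omega)}\longrightarrow0 .
\]
In particular, $U$ is an $\varepsilon$-profile with $\varepsilon=o(1)$.
\end{lemma}

\begin{proof}
Since $c\delta\le p\le C$, Poincar\'e's inequality on $\Omega$ gives $\lambda\ge c\delta$. The reverse bound follows from $\lambda\le\Lambda/\Var_p(U)$ and $\Var_p(U)\to w_1w_2$.

Take any sequence $\delta\to0$ and any admissible $f=f_\delta$ with $\|f\|_\infty\le1$. By \eqref{eq:orth},
\[
    c\delta\|\nabla h_f\|_{L^2}^2+\frac12\int p_*|\nabla h_f|^2
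    \le\Lambda\int pfh_f\le C\delta\|\nabla h_f\|_{L^2}.
\]
Hence a subsequence converges weakly in $H^1$ and strongly in $L^2$ to a function $h_*$ with $\int p_*|\nabla h_*|^2=0$. This limit is constant on each $K_j$, and \eqref{eq:orth} gives $\int p_0\nabla h_*\cdot\nabla U=0$.

If $\zeta\in H^1(\Omega)$ vanishes on $K_1\cup K_2$, then $\En(U,\zeta)=0$, and therefore
\[
    \int p_0\nabla h_f\cdot\nabla\zeta=\Lambda\int p_0f\zeta\longrightarrow0 .
\]
Thus $\int p_0\nabla h_*\cdot\nabla\zeta=0$. Now $h_*$ is the sum of a constant, a multiple of $U$, and a function $\zeta$ of this kind. It follows that $\int p_0|\nabla h_*|^2=0$, so $h_*=0$.
\end{proof}

The next lemma takes the place of the symmetry used on the torus.

\begin{lemma}[Nondegeneracy on the boundary]
\label{lem:morse}
Every critical point of $U|_{\partial\Omega}$ is nondegenerate.
\end{lemma}

\begin{proof}
We first show that for $0<s<1$, the open sets $\{U>s\}$ and $\{U<s\}$ in $\Omega$ are connected. Suppose that $W$ is a component of $\{U>s\}$ that does not contain $K_2$. The function $\zeta=(U-s)\mathbf 1_W\in H^1(\Omega)$ vanishes on $K_1\cup K_2$. Testing the equation for $U$ with $\zeta$ gives $\nabla\zeta=0$. Hence $\zeta=0$, a contradiction. The same argument applies to $\{U<s\}$.

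We use the following theorem of Hartman and Wintner \cite{hw}. If $u$ is $C^2$ near $0\in\mathbb C$ and $|\Delta u|\le C|\nabla u|$, then either $u$ is constant near $0$, or
\begin{equation}
\label{eq:hw}
    u(z)=u(0)+\operatorname{Re}(\sigma z^N)+o(|z|^N)
\end{equation}
for some integer $N\ge1$ and some $\sigma\in\mathbb C\setminus\{0\}$.

Let $x_0$ be a critical point of $U|_{\partial\Omega}$. Map a one-sided neighborhood of $x_0$ conformally onto an upper half-disc, sending $x_0$ to $0$. By the Kellogg--Warschawski theorem \cite[Chapter 3]{pommerenke}, the map can be chosen smooth, with nonzero derivative, up to the boundary near $x_0$. It preserves the Neumann condition and the form $\nabla\cdot(p_0\nabla U)=0$ of the equation. The even reflection $u$ of the transformed function is therefore $C^2$ and satisfies $|\Delta u|\le C|\nabla u|$. By unique continuation in $\Omega'$, it is not locally constant. Thus \eqref{eq:hw} holds, with $\sigma$ real by evenness and $N\ge2$ because $x_0$ is critical.

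Suppose that $N\ge3$. Then $\cos N\vartheta$ changes sign at least three times on $(0,\pi)$. So there are four short arcs entering $\Omega$ from $x_0$, numbered in angular order, on which $U-U(x_0)$ has alternating signs. By connectedness, the first and third can be joined within the set on which $U-U(x_0)$ has their common sign. This produces a Jordan curve through $x_0$ that separates the second arc from the fourth. But those two arcs lie in a connected set disjoint from the curve, which is impossible. Hence $N=2$, and the second tangential derivative of $U$ at $x_0$ is nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
The estimate for $\lambda$ is contained in Lemma~\ref{lem:planar-profile}.

\emph{The flux.} As $\delta\to0$ we have $F(0)\to F_0$. By Lemma~\ref{lem:flux}(a), for small $\delta$ we get $F(\tau)\ge F_0/3$ whenever $\tau<1$ and $\tau\le F_0/(6\kappa^2)$. Under the first alternative in \eqref{eq:alltime}, this covers all times.

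Under the second alternative, apply Lemma~\ref{lem:flux}(b) with $k=\max_{K_1}\omega_0$. The function $(1-U)(\omega_0-k)_+$ vanishes on $K_1\cup K_2$, so the left-hand side of the hypothesis is $o(1)$. By \eqref{eq:mean} and \eqref{eq:alltime},
\[
    \bar\theta(\tau_*)-k\ge\int q_0\omega_0-k\ge c
\]
for all $\tau_*<1$ and small $\delta$. Also $\int p(1-U)\to w_1$. In every case, therefore, $F\ge c>0$ on the required time interval.

\emph{The rectangle.} Let $\Gamma$ be a component of $\partial\Omega$ on which $\omega_0$ is nonconstant, and let $U_\Gamma$ be the restriction of $U$, as a function of arclength. By Lemma~\ref{lem:morse}, the finitely many local minima of $U_\Gamma$ divide $\Gamma$ into open arcs. Each arc contains exactly one critical point, which is a nondegenerate maximum. By continuity, $\omega_0$ is nonconstant on one of these arcs. Choose a closed subarc $[a_-,a_+]$ of it that contains the maximum $x_0$ in its interior, and also contains points $a<a'$ with $\omega_0(a)\ne\omega_0(a')$. Then
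\[
    U_\Gamma'(a_-)>0>U_\Gamma'(a_+).
\]

Near this subarc, let $y_1$ be the arclength coordinate of the nearest boundary point, and let $\varrho$ be the distance to $\Gamma$. The Neumann condition gives $\nabla U\cdot\nabla\varrho=\varrho H$ with $H$ smooth. At $x_0$ we have $\nabla U=0$, and hence $\Delta U=0$. Therefore
\[
    H(x_0)=\partial_{nn}U(x_0)=-U_\Gamma''(x_0)>0 .
\]
Set $y_2=\varrho\,e^{LU_\Gamma(y_1)}$ with a constant $L$. The quotient $\nabla U\cdot\nabla y_2/y_2$ extends continuously to $\Gamma$, where it equals $H+L(U_\Gamma')^2$. For large $L$, this is positive on all of $[a_-,a_+]$. Fix such an $L$, and then take $\ell$ small. On $R=[a_-,a_+]\times[0,\ell]$ we obtain
\begin{equation}
\label{eq:Ubox}
    \nabla U\cdot\nabla y_2\ge cy_2,
    \qquad
    \mp\nabla U\cdot\nabla y_1\ge c\quad\text{on }\{y_1=a_\pm\}.
\end{equation}
By continuity of $\omega_0$, condition (iii) of Lemma~\ref{lem:area} also holds for small $\ell$. None of these choices depends on $\delta$.

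\emph{The velocity in the rectangle.} In $\Omega'$ we have $\Lp U=0$ and $\nabla\log p=\nabla\log p_0$. The right-hand side of \eqref{eq:htilde} is thus $O(\delta)$ in $C^{0,1/2}$ there. Also $\partial_n\widetilde h=0$ on $\partial\Omega$, and $\|\widetilde h\|_{L^2}=o(1)$ by Lemma~\ref{lem:planar-profile}. Local Schauder estimates up to the Neumann boundary, for the fixed operator $\mathcal L_{p_0}$, give
\[
    \|\widetilde h\|_{C^2(R)}=o(1),
\]
uniformly in time.

The vector $\nabla y_2$ is normal to $\Gamma$. Hence each term on the right of \eqref{eq:split} has zero scalar product with $\nabla y_2$ on $\{y_2=0\}$. From \eqref{eq:split}, \eqref{eq:Ubox}, \eqref{eq:loglip} and $F\ge c$, we conclude that for small $\delta$ condition (i) of Lemma~\ref{lem:area} holds, and
\[
    \frac{V_2}{y_2}\ge\frac{c_1}\delta-C_1\log\Bigl(e+\frac1{y_2}\Bigr)\qquad\text{in }R\cap\{y_2>0\} .
\]
Condition (ii) follows with $A=c_2\tau/\delta$ and $c_2>0$ small. Lemma~\ref{lem:area} with $M=C/\delta$ now gives \eqref{eq:planar-S}. When this holds for all $t$, the case $\alpha=1/2$ and \eqref{eq:fisher} give $T_I\ge c/\lambda$.
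\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The gap-free convergence of WLF holds for the values of the log-density ratio, but does not extend to its H\"older seminorms or to its gradient in $L^r$, $r>1$. For the periodic bimodal target with wrong positive initial weights,
\[
    T_I=\lambda^{-1+o(1)},\qquad\Lip(X_\infty)=\exp\bigl(\lambda^{-1+o(1)}\bigr)
    \qquad\text{as }\beta\to\infty .
\]
The Langevin time scale, which WLF removes from the entropy, thus reappears in the Fisher information. For two modes over a weak background in a planar domain, the saddle responsible for this is forced by topology. Proposition~\ref{prop:knothe} shows that, on the torus, the relaxation law itself does not impose this cost.

Our arguments leave several cases undecided. They give no information at the endpoint $W^{1,1}$. For the single-component start $\mu=1$, we prove doubly exponential growth by time $1/\beta$, but not its persistence. A factor $\log^2(1/\lambda)$ separates the bounds of Corollary~\ref{cor:sharp}, and we do not claim that the dependence on $\kappa$ in Theorem~\ref{thm:upper} is optimal. Finally, all results concern the exact flow. A discretization will smooth the thin layers constructed here, and it would be useful to know how much accuracy in entropy survives that smoothing.

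\end{document}
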